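# HOW CONSERVATIVE IS THE CAUCHY SMALL-GAIN CONDITION? MEAN WIDTH AND ITERATED LOGARITHMS IN FEEDBACK CASCADES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The small-gain lemma for Cauchy gains gives a lower bound on the feedback gain at which oscillations become possible. We determine by how much the true threshold can exceed that bound. The plant has $m$ inputs and exponentially fading memory, and norms are Euclidean. The feedback is a cascade of $n$ first-order vector stages with Lipschitz characteristics and arbitrary bounded time-varying delays. Over linear plants, the supremum of the ratio is exactly $\sqrt\pi\,\Gamma(\frac{m+1}2)/\Gamma(\frac m2)$. Over nonlinear plants, it equals a geometric constant, whose order is $m^{3/2}$ for one stage, $\sqrt m\log m$ for two, $\sqrt m\log\log m$ for three, and so on. For plants with scalar output, we obtain a necessary and sufficient small-gain condition.

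## 1 Introduction

This note concerns the sharpness of Sontag's small-gain principle [13]. That principle measures a bounded signal by the diameter of its omega-limit set. Delays and first-order lags do not increase this diameter, and a Lipschitz map multiplies it by at most its Lipschitz constant. This gives a convergence test for loops containing cascades of such elements.

For vector signals, the diameter discards information. A cascade can produce an oscillation of large diameter much more cheaply than one which extends in all directions. We compute how much can be gained from this fact. For nonlinear plants, the answer depends on the number of stages: each further stage contributes one more iteration of the logarithm.

### 1.1 Convergence Margins

All norms are Euclidean, $B^m$ is the closed unit ball of $\mathbb R^m$, and $|U|$ is the diameter of a set $U$. For a bounded signal $\omega$ with omega-limit set $\Omega^+[\omega]$, the *asymptotic amplitude* is

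$$\|\omega\|_{\rm aa}=\limsup_{s,t\to\infty}|\omega(t)-\omega(s)|=|\Omega^+[\omega]|.$$

We write $\omega\to U$ if $\operatorname{dist}(\omega(t),U)\to0$.

A *plant* is a finite-dimensional system $\dot x=f(x,u)$, $y=h(x)$, with $u\in\mathbb R^m$, $f$ locally Lipschitz, and $h$ globally Lipschitz. We assume exponentially fading memory. That is, solutions exist for all $t\ge0$ under bounded measurable inputs, and there are $M,c>0$ such that any two solutions $\xi_1,\xi_2$, with inputs $\omega_1,\omega_2$, satisfy

$$|\xi_1(t)-\xi_2(t)|\le Me^{-ct}|\xi_1(0)-\xi_2(0)|+M\int_0^te^{-c(t-s)}|\omega_1(s)-\omega_2(s)|\,ds. \tag{1}$$

Exponentially stable linear systems are plants, and we call them *linear plants*. The dimensions of $x$ and $y$ are unrestricted.

By (1) and the contraction principle, each constant input has an equilibrium. It follows that bounded inputs give bounded states and converging inputs give converging states. Comparing a solution with its time shifts shows that there is a least finite $\gamma$ such that

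$$\|\eta\|_{\rm aa}\le\gamma\|\omega\|_{\rm aa}$$

for all input/output pairs $(\omega,\eta)$. We call $\gamma$ the *Cauchy gain*, and consider only plants with $\gamma>0$.

An *$n$-stage cascade* closes the loop through $z_0=y$, $u=z_n$, and

$$\dot z_i(t)=a_i(t)\Big[\psi_i\big(z_{i-1}(t-\tau_i(t))\big)-z_i(t)\Big],\qquad i=1,\dots,n. \tag{2}$$

The intermediate states may have any finite dimensions. Each $\psi_i$ has Lipschitz constant $\lambda_i$, and $\lambda=\lambda_1\cdots\lambda_n$ is the *gain* of the cascade. The scalar speeds $a_i$ are measurable and lie between two positive constants. The delays are measurable with values in a bounded interval $[0,\bar\tau]$, and initial histories are continuous. Along any solution, the MAPK stages of [13] have the form (2) with scalar $z_i$.

**Definition 1.1** The *convergence margin* $k_n$ of a plant is the infimum of the gains of those $n$-stage cascades for which the closed loop has a bounded, nonconvergent solution. □

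A cascade of gain $\lambda$ admits $\lambda$ as a Cauchy gain (Section 2). Thus [13, Lemma 1.2] gives

$$\gamma k_n\ge1 .$$

The product $\gamma k_n$ is the factor by which that lemma can be improved for the plant at hand.

### 1.2 Main Results

Given a compact set $U_0$ and Lipschitz maps $\psi_i$ between Euclidean spaces, put

$$U_i=\operatorname{conv}\psi_i(U_{i-1}),\qquad i=1,\dots,n. \tag{3}$$

**Definition 1.2** For compact $U\subseteq\mathbb R^m$, let $L_n(U)$ be the infimum of $\lambda_1\cdots\lambda_n|U_0|$ over all chains (3) in which $U_0\subseteq\mathbb R$ is an interval and $U\subseteq U_n$. Set

$$\Lambda_{m,n}=\sup\{L_n(U)\mid U\subseteq\mathbb R^m,\ |U|\le1\}.\qquad\square$$

In particular, $L_1(U)$ is the length of the shortest curve whose convex hull contains $U$. Each $L_n$ is monotone, translation invariant, positively homogeneous, and unchanged by taking convex hulls. Also $L_n(U)\ge|U|$, with equality for segments. By rescaling, one may either prescribe a nondegenerate interval $U_0$ or require all $\lambda_i\le1$.

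Replacing the diameter of the input by $L_n$ makes the small-gain condition exact.

**Theorem 1** *For every plant and every $n\geq 1$,*

$$k_n\le\inf\frac{L_n(\Omega^+[\omega])}{\|\eta\|_{\rm aa}},$$

*where the infimum is over input/output pairs with $\|\eta\|_{\rm aa}>0$. Equality holds if the output is scalar.*

Let $\theta$ be uniformly distributed on the unit sphere of $\mathbb R^m$, with first coordinate $\theta^{(1)}$, and put

$$\kappa_m=\frac1{\mathbb E|\theta^{(1)}|}=\frac{\sqrt\pi\,\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)}\sim\sqrt{\frac{\pi m}2}.$$

**Theorem 2** *Let $m,n\ge1$. The supremum of $\gamma k_n$ over all plants with $m$ inputs is $\Lambda_{m,n}$. The supremum over linear plants with $m$ inputs is $\kappa_m$. Both are approached by plants with scalar output.*

Write $\lg m=\max\{1,\lceil\log_2m\rceil\}$, and let $\lg^{(j)}$ be its $j$-fold iterate, with $\lg^{(0)}m=m$.

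**Theorem 3** *We have $\Lambda_{1,n}=1$ and $\Lambda_{2,1}=1+\pi/2$. There is an absolute constant $C$ such that, for all $m,n\ge1$,*

$$C^{-n}\sqrt m\,\lg^{(n-1)}m\ \le\ \Lambda_{m,n}\ \le\ C^{n}\sqrt m\,\lg^{(n-1)}m .$$

So the lemma cannot be improved for any plant with a single input. With two inputs and one stage, the best possible factor is $\pi/2$ for linear plants and $1+\pi/2$ in general. With three stages, its order is $\sqrt m\log\log m$.

Section 2 describes how cascades act on limit sets. Section 3 proves Theorem 1, Section 4 constructs the plants needed for Theorem 2, and Section 5 proves Theorem 3.

Classical converse small-gain theorems, such as [4, 12], let the feedback range over a whole ball of operators. For scalar monotone loops, oscillation under long delays is studied in [1]. We know of no earlier determination of the gap for vector cascades. The constant $\kappa_m$ is the 1-summing constant of Euclidean space [7].

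The geometry for one stage is known: $L_1(B^2)=\pi+2$ is in [5], and the order $m^{3/2}$ of $L_1(B^m)$ is due to Nazarov (see [6]). For two stages, the lower bound can also be deduced from the entropy estimates for convex hulls in [2, 3]. To handle every $n$, we track local Gaussian widths in place of entropy. One step, which projects out a net and bounds the Gaussian width of the remainder, follows an idea from that literature; see [10].

## 2 Cascades and Mean Width

Suppose that $\dot z=a(t)(v-z)$, with $a$ as in (2) and $v$ locally bounded. Then $z(t)$ is a weighted average of $z(0)$ and the values $v(s)$, $s\le t$, and the weight of any fixed initial time interval tends to zero. Distance to a compact convex set $V$ is a convex function. Hence

$$\operatorname{dist}(z(t),V)\le\max\Big\{\operatorname{dist}(z(0),V),\ \sup_{0\le s\le t}\operatorname{dist}(v(s),V)\Big\}, \tag{4}$$

and $v\to V$ implies $z\to V$. By induction, the cascade (2) and the sets (3) satisfy

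$$z_0\to U_0\quad\Longrightarrow\quad z_i\to U_i\ \text{ for all } i. \tag{5}$$

Since $|U_n|\le\lambda|U_0|$, the cascade has Cauchy gain at most $\lambda$. Also, if $y$ converges in a closed loop, then so do all the states.

The *Gaussian mean width* of a nonempty bounded set $U$ is

$$w(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle,$$

where $g$ is a standard Gaussian vector. It is monotone, translation invariant, additive under Minkowski sums, and unchanged by taking convex hulls. The Sudakov–Fernique inequality [9, Chapter 3] gives

$$w(\psi(U))\le\lambda\,w(U)\quad\text{for every $\lambda$-Lipschitz map }\psi. \tag{6}$$

Thus $w(U_n)\le\lambda w(U_0)$ in (3), which yields a second small-gain principle.

**Lemma 2.1** *(Small gain for mean width.)* Suppose that $w(\Omega^+[\eta])\le\beta\,w(\Omega^+[\omega])$ for all input/output pairs of a plant. Then $k_n\ge1/\beta$ for every $n$.

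*Proof.* For a bounded closed-loop solution, (5) and (6) give $w(\Omega^+[y])\le\beta\lambda\,w(\Omega^+[y])$. If $\beta\lambda<1$, then $\Omega^+[y]$ has width zero, so it is a point. ∎

For a unit vector $\theta$, let $\operatorname{wd}_\theta(U)=\max_{u,v\in U}\langle\theta,u-v\rangle$. An interval of length $\ell$ has $w=\frac\ell2\,\mathbb E|g^{(1)}|$, and in $\mathbb R^m$ we have $\mathbb E|g|=\kappa_m\mathbb E|g^{(1)}|$. Therefore every compact $U\subseteq\mathbb R^m$ satisfies

$$\mathbb E\operatorname{wd}_\theta(U)=\frac{2w(U)}{\mathbb E|g|}\le\frac{L_n(U)}{\kappa_m}. \tag{7}$$

## 3 A Necessary and Sufficient Condition

We first show that a cascade can imitate any periodic signal allowed by (5).

**Lemma 3.1** Consider a chain (3) in which $U_0$ is an interval. Let $\zeta$ be a measurable $T$-periodic signal with values in $U_n$, and let $\varepsilon>0$. Then there are constant speeds $a_i$ and a $T$-periodic step function $z_0$, with values in $U_0$, such that the $T$-periodic solution of (2) with zero delays satisfies $\int_0^T|z_n-\zeta|<\varepsilon$.

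*Proof.* We use induction on $n$. The case $n=0$ is the density of step functions.

Let $P_av$ be the periodic solution of $\dot z=a(v-z)$. This is periodic convolution with a bounded probability kernel. It does not increase $L^1$ norms, and $P_a\zeta\to\zeta$ in $L^1$ as $a\to\infty$. Fix $a=a_n$ such that $\|P_a\zeta-\zeta\|_1<\varepsilon/3$.

Approximate $\zeta$ by step functions with values in $U_n$, and write each value as a finite convex combination of points of $\psi_n(U_{n-1})$. Switching rapidly among these points, in the corresponding proportions, exhibits $\zeta$ as a weak-$*$ limit of functions $\psi_n\circ\zeta'$. Here each $\zeta'$ is a periodic step function with values in $U_{n-1}$. The images under $P_a$ converge pointwise and boundedly, so one of these functions satisfies

$$\|P_a(\psi_n\circ\zeta')-P_a\zeta\|_1<\varepsilon/3 .$$

Finally, the induction hypothesis provides $z_{n-1}$ with $\lambda_n\|z_{n-1}-\zeta'\|_1<\varepsilon/3$. ∎

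*Proof of Theorem 1.* Take a pair $(\omega,\eta)$ with $\|\eta\|_{\rm aa}>0$ and initial state $x_0$, and put $U=\operatorname{conv}\Omega^+[\omega]$. Replacing $\omega(t)$ by its nearest point in $U$ changes the output by a term tending to zero, by (1). So we may assume that $\omega$ takes values in $U$. Fix $L>L_n(U)$ and $\ell,\delta>0$ with $\ell+4\delta<\|\eta\|_{\rm aa}$. We shall produce an oscillation with a cascade of gain at most $L/\ell$.

*Step 1: a periodic input.* The states reachable from $x_0$ with inputs in $U$ form a bounded set. By (1), there is $T_0$ such that two solutions which start in that set, and have the same input, have outputs within $\delta$ of each other from time $T_0$ on. Choose $t_1,t_2\ge T_0$ and a unit vector $e$ such that

$$\langle e,\eta(t_1)-\eta(t_2)\rangle\ge\ell+4\delta .$$

Pick $T>\max\{t_1,t_2\}$, and let $\zeta$ be the periodic extension of $\omega|_{[0,T)}$. At each time $t_i+jT$, $j=0,1,\dots$, the response to $\zeta$ from $x_0$ is within $\delta$ of $\eta(t_i)$.

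By (1) again, there is $\varepsilon>0$ such that replacing $\zeta$ by any bounded $T$-periodic $u$ with $\int_0^T|u-\zeta|<\varepsilon$ changes the response by at most $\delta$ at all times. For the response $y$ to such an input, $\langle e,y\rangle$ therefore assumes every value of

$$U_0=\langle e,\eta(t_2)\rangle+[2\delta,\,2\delta+\ell]$$

on each interval $[jT,(j+1)T]$.

*Step 2: the cascade.* Choose a chain (3) starting from this $U_0$, with $U\subseteq U_n$ and $\lambda_1\cdots\lambda_n\le L/\ell$. Apply Lemma 3.1 to $\zeta$ and $\varepsilon$, and call the resulting step function $v$. Let $y$ be the response of the plant to $u=z_n$ from $x_0$.

*Step 3: closing the loop.* For $t\in[jT,(j+1)T)$ with $j\ge1$, let $t-\tau_1(t)$ be the first time in $[(j-1)T,jT]$ at which $\langle e,y\rangle$ equals $v(t)$. Then $\tau_1$ is piecewise continuous and $0\le\tau_1\le2T$. Use $y\mapsto\psi_1(\langle e,y\rangle)$ as the first map, and set the other delays to zero. From time $2T$ on, the signals just constructed solve the closed-loop equations. They are bounded, and $y$ does not converge. Thus $k_n\le L/\ell$, which proves the inequality.

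Now suppose that the output is scalar, and take a bounded nonconvergent solution for a cascade of gain $\lambda$. Then $\Omega^+[y]$ is an interval of length $\|y\|_{\rm aa}>0$. By (5), $L_n(\Omega^+[u])\le\lambda\|y\|_{\rm aa}$. This gives the reverse inequality. ∎

**Remark 3.2** The construction uses constant speeds and just one time-varying delay. Some time variation is essential. If all speeds and delays are constant, the $\mathcal L^2$ small-gain theorem applies to linear plants. Their Cauchy gain can be arbitrarily large compared with their $H_\infty$ norm, even when $m=1$. □

## 4 A Class of Examples

Both suprema in Theorem 2 are approached by banks of low-pass filters with a Lipschitz scalar readout:

$$\dot x_j=b^{\,j}(u-x_j),\quad x_j\in\mathbb R^m,\quad j=1,\dots,N,\qquad y=h(x_1,\dots,x_N), \tag{8}$$

where $b>1$. These systems satisfy (1).

**Lemma 4.1** Let $D\subseteq\mathbb R^m$ be compact and convex, with $|D|=1$, and let $\varepsilon>0$.

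(a) For large enough $b$, the plant (8) has an input/output pair with $\omega$ taking values in $D$ and $\|\eta\|_{\rm aa}\ge|h(D^N)|-\varepsilon$. In particular, $\gamma\ge|h(D^N)|-\varepsilon$.

(b) Suppose that $|h(U^N)|\le\beta L_n(U)$ for every compact convex $U$. Then, for every $n$-stage cascade of gain $\lambda<1/\beta$, all closed-loop solutions are bounded and converge.

*Proof.* (a) Start with all $x_j$ in $D$, and pick $(p_1,\dots,p_N)\in D^N$. Apply $u=p_j$ for a time $b^{1/2-j}$, successively for $j=1,\dots,N$. The states remain in $D$. Phase $j$ brings $x_j$ within $e^{-\sqrt b}$ of $p_j$, and the later phases move it by at most $Nb^{-1/2}$. Repeat this procedure forever, alternating between a maximizer and a minimizer of $h$ on $D^N$.

(b) Let $Y_t$ be the range of $y$ on $[-\bar\tau,t]$, and let $U_i(t)$ be the chain (3) starting from $Y_t$. These sets increase with $t$. Put $R_0=0$ and

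$$R_i=\max\Big\{\lambda_iR_{i-1},\ \max_{-\bar\tau\le s\le0}\operatorname{dist}(z_i(s),U_i(0))\Big\}.$$

By (4) and induction, $\operatorname{dist}(z_i(s),U_i(t))\le R_i$ for all $s\le t$. Another use of (4) bounds $\operatorname{dist}(x_j(s),U_n(t))$ for $0\le s\le t$, independently of $t$. Since $h$ is Lipschitz, there is a constant $R$ such that

$$|Y_t|\le|h(U_n(t)^N)|+R\le\beta\lambda|Y_t|+R .$$

Hence $y$ is bounded, and so are all the states.

Now start the chain from $U_0=\Omega^+[y]$. By (5), every $x_j\to U_n$. Thus $\|y\|_{\rm aa}\le\beta\lambda\|y\|_{\rm aa}$, and $y$ converges. ∎

### 4.1 Nonlinear Plants

*Proof of Theorem 2 for general plants.* Theorem 1 gives

$$k_n\|\eta\|_{\rm aa}\le L_n(\Omega^+[\omega])\le\Lambda_{m,n}\|\omega\|_{\rm aa}$$

for every input/output pair. So $\gamma k_n\le\Lambda_{m,n}$.

In the definition of $\Lambda_{m,n}$, it suffices to consider convex bodies $D$ of diameter $1$ that contain a ball $\rho B^m$, $\rho>0$. To see this, translate $U$, pass to $\operatorname{conv}U+\varepsilon B^m$, and rescale. For such a $D$, define

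$$h(x)=\max\big\{s\ge0\ \big|\ \operatorname{conv}\{x_1,\dots,x_N\}\text{ contains a translate of }sD\big\}.$$

This function is Lipschitz. Indeed, if $|x_j-x_j'|\le\delta$ for all $j$, then a translate of $h(x)D$ lies in $\operatorname{conv}\{x'_j\}+(\delta/\rho)D$. Subtracting support functions gives $h(x')\ge h(x)-\delta/\rho$.

If $U$ is convex and $x\in U^N$, then $0\le h(x)L_n(D)\le L_n(U)$. Lemma 4.1(b) therefore gives $k_n\ge L_n(D)$.

On the other hand, $h$ vanishes when all the $x_j$ coincide, and $h\ge1-\varepsilon$ when they form a fine enough net in $D$. For large $N$ and $b$, Lemma 4.1(a) gives $\gamma\ge1-2\varepsilon$. Taking the supremum over $D$ and $\varepsilon$ finishes the proof. ∎

**Remark 4.2** Once $D$ is chosen, this plant does not depend on $n$. Take $D=\frac12B^m$ and $\varepsilon=\frac14$. Then Lemma 4.1 and Theorem 1 give $L_n(D)\le k_n\le2L_n(D)$ for all $n$ at once. By the estimates of Section 5, for each fixed $n$ we have $k_n/k_{n+1}\to\infty$ as $m\to\infty$. Allowing one more feedback stage can thus reduce the margin by an arbitrarily large factor. □

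### 4.2 Linear Plants

*Proof of Theorem 2 for linear plants.* Let $K$ be the impulse response. Subtracting the convolution formulas for the output at two large times shows that

$$\gamma\le\max_{|e|=1}\int_0^\infty|K(s)^{\mathsf T}e|\,ds .$$

Fix a maximizing $e$. By averaging over the sphere, there is a unit vector $\theta$ for which $\phi(s)=\langle K(s)^{\mathsf T}e,\theta\rangle$ satisfies $\int_0^\infty|\phi|\ge\gamma/\kappa_m$. Apply the input

$$\omega(jT-s)=\tfrac12(-1)^j\,\theta\operatorname{sgn}\phi(s),\qquad 0<s\le T,\quad j=1,2,\dots$$

It takes values in a segment of length $1$, and its response has amplitude at least $\int_0^T|\phi|-\int_T^\infty|\phi|$. Letting $T\to\infty$ in Theorem 1 gives $k_n\le\kappa_m/\gamma$.

For sharpness, partition the unit sphere into $N$ cells of diameter at most $\varepsilon$. Let $\alpha_j$ be their normalized measures, and choose a point $\theta_j$ in each. In (8), take the linear readout

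$$h(x)=\sum_j\alpha_j\langle\theta_j,x_j\rangle .$$

For $D=\frac12B^m$ we have $|h(D^N)|=1$, so $\gamma\ge1-\varepsilon$ for large $b$. The function $\theta\mapsto\operatorname{wd}_\theta(U)$ is $|U|$-Lipschitz. Hence, by (7),

$$|h(U^N)|=\sum_j\alpha_j\operatorname{wd}_{\theta_j}(U)\le(\kappa_m^{-1}+\varepsilon)\,L_n(U).$$

Lemma 4.1(b) now gives $\gamma k_n\ge(1-\varepsilon)/(\kappa_m^{-1}+\varepsilon)$. ∎

## 5 Iterated Convex Hulls

It remains to prove Theorem 3. The identity $\Lambda_{1,n}=1$ is immediate. In general,

$$\tfrac12L_n(B^m)\le\Lambda_{m,n}\le L_n(B^m), \tag{9}$$

so the order of growth is determined by balls.

### 5.1 One Stage in the Plane

A plane curve whose convex hull contains a disk of radius $r$ has length at least $(\pi+2)r$, by [5]. Hence $\Lambda_{2,1}\ge1+\pi/2$.

Conversely, let $D$ be a plane convex body of diameter at most $1$, and circumscribe an axis-parallel rectangle about it. Form a curve which descends from the upper left corner until it meets $D$, follows the lower boundary of $D$, and ascends to the upper right corner. Form a second curve with "upper" and "lower" exchanged. The convex hull of each curve contains $D$.

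The two lengths add up to the perimeter of $D$ plus twice the height of the rectangle. By Cauchy's perimeter formula, this is at most $\pi+2$. So one of the curves has length at most $1+\pi/2$.

### 5.2 Upper Bounds

The convex hull of the $2m$ points $\pm\sqrt m\,e_i$ contains $B^m$. Joining these points by segments gives $L_1(B^m)\le4m^{3/2}$.

**Lemma 5.1** If $d=\lg m$, then $L_{n+1}(B^m)\le60\sqrt{m/d}\;L_n(B^d)$.

*Proof.* We use a standard block construction of polytopes with few vertices; see [8]. Split the coordinates into $q=\lceil m/d\rceil\le2m/d$ blocks of size at most $d$. In the unit sphere of each block, choose a $\frac12$-net with at most $5^d$ points. Let $P$ be the union of these nets, multiplied by $2\sqrt q$. It has at most $q5^d\le10^d$ points.

Every unit vector $\theta$ has a block of norm at least $q^{-1/2}$, so $\max_{p\in P}\langle\theta,p\rangle\ge1$. Thus $B^m\subseteq\operatorname{conv}P$.

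By volume comparison, a maximal $\frac1{10}$-separated subset of $B^d$ has at least $10^d$ points. Any map from it onto $P$ has Lipschitz constant at most $40\sqrt q\le60\sqrt{m/d}$. Kirszbraun's theorem extends this map to $\mathbb R^d$ with the same constant. Append the extension to any chain whose last set contains $B^d$. ∎

By induction,

$$L_n(B^m)\le4\cdot60^{\,n-1}\sqrt m\,\lg^{(n-1)}m. \tag{10}$$

### 5.3 Lower Bounds

Let $N(S,\rho)$ be the least number of balls of radius $\rho$ needed to cover $S$. We use five known facts, in which the constants do not depend on the dimension.

1. *(Sudakov and Dudley [9].)* For bounded $S$ and $\rho>0$,
$$C^{-1}\rho\sqrt{\log N(S,\rho)}\le w(S)\le C\int_0^{|S|}\sqrt{\log N(S,r)}\,dr .$$

2. *(Gaussian concentration [9].)* If $S_1,\dots,S_d$ lie in the ball of radius $\rho$ about the origin, then $w(\bigcup_l S_l)\le\max_lw(S_l)+\rho\sqrt{2\log d}$.

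3. *(Entropy of convex hulls [2], [14, Theorem 2.6.9].)* If $S$ lies in a unit ball and $N(S,\rho)\le2/\rho$ for $0<\rho\le1$, then $\log N(\operatorname{conv}S,\rho)\le C\rho^{-2/3}$.

4. *(Urysohn [11].)* If a compact convex set $S\subseteq\mathbb R^m$ has at least the volume of $rB^m$, then $w(S)\ge r\,w(B^m)$.

5. $\sqrt{m/2}\le w(B^m)\le\sqrt m$.

For an integer $k\ge1$, define

$$s_k(U)=\inf\{s\mid U\text{ is a union of at most $2^k$ sets $S$ with }w(S)\le s\}.$$

This quantity is monotone in $U$. By (6), it does not increase under 1-Lipschitz maps. The next lemma shows that taking a convex hull costs one exponential in $k$.

**Lemma 5.2** There is an absolute constant $C_0$ such that, if $|V|\le1$, $j\ge1$, and $k\ge16^j$, then

$$s_k(\operatorname{conv}V)\le C_0\,s_j(V)+3/j .$$

*Proof.* Let $s>s_j(V)$, and write $V$ as a union of at most $2^j$ sets of width at most $s$. By Sudakov's inequality, each of them splits into at most $2^j$ sets of diameter at most $\rho=C's/\sqrt j$, with $C'$ absolute. We obtain at most $d=4^j$ nonempty sets $S_l$, each of width at most $s$ and diameter at most $\rho$.

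Choose one point in each $S_l$. Let $E$ be the span of these points, and let $Q$ be the orthogonal projection onto $E^\perp$. Each set $QS_l$ contains the origin and has diameter at most $\rho$. By (6), its width is at most $s$. Fact 2 gives

$$w(Q\operatorname{conv}V)=w(QV)\le s+\rho\sqrt{2j\log4}\le C_0s .$$

The projection of $\operatorname{conv}V$ onto $E$ lies in a unit ball of dimension at most $d$. For $\delta=3\cdot2^{-d}$, it can be covered by at most $(3/\delta)^d=2^{d^2}\le2^k$ balls of radius $\delta$ in $E$. The part of $\operatorname{conv}V$ which projects into one such ball $B$ is contained in $B+Q\operatorname{conv}V$. Its width is therefore at most

$$\delta\sqrt d+C_0s\le3/j+C_0s .\qquad∎$$

**Lemma 5.3** There is an absolute constant $A$ such that every chain (3) with $U_0=[0,1]$ and 1-Lipschitz maps satisfies

$$s_k(U_n)\le\frac{A^n}{\lg^{(n-1)}k}\qquad\text{for all }k,n\ge1 .$$

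*Proof.* All the sets in the chain satisfy $|U_n|\le1$ and $w(U_n)\le w(U_0)<1$.

For $n=1$, Fact 3 applies to the curve $\psi_1(U_0)$. So $U_1$ is a union of at most $2^k$ sets of diameter at most $\rho=O(k^{-3/2})$. By Dudley's inequality and Fact 3, each of these sets has width

$$O\Big(\int_0^\rho r^{-1/3}\,dr\Big)=O(1/k).$$

This proves the case $n=1$ for large enough $A$.

Assume the claim for $n$, and enlarge $A$ if necessary so that $A\ge8(C_0+3)$. If $k<16$, then $\lg^{(n)}k\le4$, and the claim for $n+1$ follows from $w(U_{n+1})<1$.

Otherwise, let $j=\lfloor\frac14\log_2k\rfloor\ge1$, so that $16^j\le k$ and $\lg k\le8j$. The function $\lg$ is nondecreasing and satisfies $\lg(8i)\le8\lg i$ for positive integers $i$. Hence $\lg^{(n)}k\le8\lg^{(n-1)}j$. Applying Lemma 5.2 to $V=\psi_{n+1}(U_n)$, and using $\lg^{(n-1)}j\le j$, we get

$$s_k(U_{n+1})\le\frac{C_0A^n+3}{\lg^{(n-1)}j}\le\frac{8(C_0A^n+3)}{\lg^{(n)}k}\le\frac{A^{n+1}}{\lg^{(n)}k}.\qquad∎$$

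*Proof of Theorem 3.* In view of Section 5.1, (9) and (10), only the lower bound on $L_n(B^m)$ remains. Normalize a chain as in Lemma 5.3, and suppose that $rB^m\subseteq U_n$.

In any covering of $rB^m$ by at most $2^m$ sets, one set has a closed convex hull with at least the volume of $\frac r2B^m$. Facts 4 and 5 then give

$$\frac r2\sqrt{\frac m2}\le s_m(U_n)\le\frac{A^n}{\lg^{(n-1)}m}.$$

Since $L_n(B^m)$ is the infimum of $1/r$ over all such chains and radii,

$$L_n(B^m)\ge\tfrac13A^{-n}\sqrt m\,\lg^{(n-1)}m .\qquad∎$$

**Remark 5.4** The order of $\Lambda_{m,n}$ is now determined for each fixed $n$. If the number of stages is unrestricted, Theorem 2 and (10) give

$$\kappa_m\le\inf_n\Lambda_{m,n}\le4\cdot60^{\,\lg^*m}\sqrt m,$$

where $\lg^*m$ is the least $j$ with $\lg^{(j)}m=1$. We do not know whether the factor $60^{\,\lg^*m}$ can be replaced by a constant. □
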